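\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can Momentum Accelerate Low-Precision\\ Stochastic Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-precision arithmetic biases a gradient by a fixed fraction of its norm. For smooth strongly convex objectives, the known complexity bounds under such a bias are linear in the condition number $\kappa$, with or without momentum. We show that this dependence can always be improved. Under the assumptions of Yun's analysis of gradient shrinkage, SGD with power-law momentum replaces $\kappa$ by $\kappa^{2\pi/(3\pi-2\theta)}$, up to logarithms, in both the optimization term and the variance term. Here $\theta<\pi/2$ is the angle of the bias, so the exponent is below one. For relative errors $\delta\lesssim1/\log\kappa$ without additive noise, a second method attains the exponent $1/2+4/\ln(1/\delta)$. This extends full acceleration from $\delta\lesssim\kappa^{-1/4}$ to $\delta\le\kappa^{-t}$ for every fixed $t>0$. We also prove that, in the worst case, a fixed relative bias forces a power of $\kappa$ into the variance term of every randomized algorithm.
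\end{abstract}

\section{Introduction}
Formats such as FP16 and FP8 make gradients cheap to compute, at the price of a rounding error that need not average out. Yun~\cite{yun} models this error as shrinkage plus noise and analyzes SGD in the framework of Bottou, Curtis and Nocedal~\cite{bcn}. Let the objective be $L$-smooth and $c$-strongly convex, with $\kappa=L/c$, initial gap $\Delta$ and noise variance $M$. For fixed shrinkage constants, Yun's two theorems together reach expected error $\epsilon$ with
\begin{equation}\label{eq:old}
O\Big(\kappa\Big[\log\frac{\Delta}{\epsilon}+\frac{M}{c\epsilon}\Big]\Big)
\end{equation}
gradient evaluations. With unbiased gradients, $O(\sqrt\kappa\log(\Delta/\epsilon)+M/(c\epsilon))$ evaluations suffice~\cite{gl}. Existing accelerated methods improve on the order $\kappa$ only if the relative bias tends to zero as $\kappa$ grows, which a fixed number format does not provide.

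\paragraph{Our contribution.}
We weight past gradients by a power of their age and choose that power according to the bias. This leads to the following conclusion.
\begin{center}
\textit{At every fixed precision covered by the standard SGD analysis, momentum\\ improves the complexity by a power of the condition number.}
\end{center}
Theorems~\ref{thm:fixed} and~\ref{thm:main} replace the factor $\kappa$ in \eqref{eq:old} by $\kappa^p$ with $2/3\le p<1$, up to logarithms, and need no additional assumption. Theorem~\ref{thm:small} recovers the exponent $1/2$ when the relative error is small. Theorem~\ref{thm:lower} limits what any algorithm can achieve. All proofs are in the Appendix.

\section{Related Works}
Bounds of the form \eqref{eq:old} for biased SGD appear in~\cite{bcn,as,yun}. Error feedback can correct a biased compressor and can be accelerated~\cite{gao}. It uses the uncompressed gradient, which is unavailable when the gradient itself is computed in low precision.

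\paragraph{Acceleration under Relative Error.}
Suppose each reply satisfies $\|\tilde g-\nabla F\|\le\delta\|\nabla F\|$. The accelerated rate was shown to survive $\delta\lesssim\kappa^{-1/2}$ in~\cite{gannot,kornilov}. The best upper bound we know is
\begin{equation}\label{eq:sota}
O\big((\sqrt\kappa+\delta^2\kappa)\log(1/\epsilon)\big).
\end{equation}
It is due to Gaucher, Dieuleveut and Hendrikx~\cite{gdh}, to Vasin, Tyurin and Gasnikov~\cite{vtg}, and to Tyurin et al.~\cite{longtails}, who cover every $\delta<1$ with $\kappa/(1-\delta)$ in place of $\kappa$. For fixed $\delta$ it is linear in $\kappa$. Vasin and Gasnikov~\cite{vg} prove a lower bound of order $\kappa^{\pi/(2\pi-2\arcsin\delta)}$ for linear-span methods. This rules out full acceleration when $\delta\log\kappa\to\infty$, and they leave open the range between $\kappa^{-1/4}$ and $1/\log\kappa$.

\paragraph{Sources of the Techniques.}
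The convexity inequality behind Lemma~\ref{lem:descent} is a finite-horizon case of the noncausal multipliers of O'Shea and of Zames and Falb~\cite{zf}. Control-theoretic analyses of relative gradient error include~\cite{lrp,gannot}. The use of a fractional integrator to keep a constant phase margin goes back to Bode~\cite{bode}, and fractional gradient dynamics are studied in~\cite{hr,ranoto}. What we add is a matched pair of momentum kernel and multiplier that tolerates constant relative error on general strongly convex objectives. Theorem~\ref{thm:small} nests three known devices: accelerated proximal extragradient steps~\cite{ms}, analyzed with inexact gradients in~\cite{gdh}; decreasing regularization~\cite{ah}; and accumulated regularization~\cite{az,loz}. Theorem~\ref{thm:lower} adapts a smoothed maximum of affine functions~\cite{gn} and the randomly rotated Bernoulli oracle of~\cite{arjevani}.

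\section{Problem Setup}
\paragraph{Notation.}
Sequences of vectors are indexed by $\mathbb Z$ and carry the $\ell^2$ inner product. Finite lists are extended by zero unless stated otherwise. Write $(1-z)^s=\sum_{j\ge0}d^{(s)}_jz^j$, so that $d^{(s)}_0=1$ and $d^{(s)}_j=d^{(s)}_{j-1}(j-1-s)/j$. The backward and forward fractional differences are
\[
(D^sm)_k=\sum_{j\ge0}d^{(s)}_jm_{k-j},\qquad (\bar D^sm)_k=\sum_{j\ge0}d^{(s)}_jm_{k+j}.
\]
Throughout, $\ell=2+\log_2\kappa$.

\paragraph{Problem Setup.}
We minimize $F:\R^d\to\R$, whose minimum is $F_*$, from a point with gap $\Delta$. An algorithm learns about $F$ only by calling an oracle, which returns a low-precision stochastic gradient $\tilde g$ at a chosen point. Its cost is the number of calls.

One \emph{epoch} of our method has an order $s\in(0,1/2)$, a stepsize $\alpha$, a length $N$ and a batch size $B$. It starts at $w_0$. For $k=0,\dots,N-1$, it averages $B$ replies at $w_k$ to form $u_k$ and sets
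\begin{equation}\label{eq:method}
m_k=\sum_{j=0}^k d^{(-s)}_j u_{k-j},\qquad w_{k+1}=w_k-\alpha m_k .
\end{equation}
The weights $d^{(-s)}_j$ are positive and decay like $j^{s-1}$; the limit $s=0$ is SGD. The epoch returns a uniformly random one of $w_0,\dots,w_{N-1}$. The next epoch starts there with empty memory.

\section{Theoretical Analysis}
The assumptions are those of~\cite{yun}, where our $a,b,M,M_V$ are written $q_{\min}\mu$, $q_{\max}\mu_G$, $\tilde M$, $\tilde M_V$.

\begin{assumption}[Smoothness]\label{a1}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Moments of the low-precision gradient]\label{a2}
There are $b\ge a>0$ and $M,M_V\ge0$ such that, conditionally on the past, each reply $\tilde g$ at a point $w$ and its mean $\bar g$ satisfy
\[
\ip{\nabla F(w)}{\bar g}\ge a\|\nabla F(w)\|^2,\quad \|\bar g\|\le b\|\nabla F(w)\|,\quad
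\E\|\tilde g-\bar g\|^2\le M+M_V\|\nabla F(w)\|^2 .
\]
\end{assumption}

\begin{assumption}[Strong convexity]\label{a3}
$F$ is $c$-strongly convex with $c>0$.
\end{assumption}

We say that the oracle has \emph{angle} $\theta\in[0,\pi/2)$ if, for some constant $\nu>0$, every call satisfies
\begin{equation}\label{eq:angle}
\|\bar g-\nu\nabla F(w)\|\le\nu\sin\theta\,\|\nabla F(w)\|.
\end{equation}
This is not a further restriction. Expanding the square with $\nu=b^2/a$ shows that Assumption~\ref{a2} implies \eqref{eq:angle} with $\theta=\arccos(a/b)$. A smaller angle is often available: relative bias $\delta<1$ gives $\theta=\arcsin\delta$, with $a=1-\delta$ and $b=1+\delta$.

The proof uses two lemmas. The first bounds the angle between the two fractional differences. The second takes the place of the one-step descent inequality.

\begin{lemma}\label{lem:sector}
If $|s|<1/2$ and $m$ is finitely supported, then $\|D^sm\|=\|\bar D^sm\|<\infty$ and
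\[
\ip{D^sm}{\bar D^sm}\ge\cos(\pi s)\,\|D^sm\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let $0<s<1/2$ and $\alpha>0$. For arbitrary vectors $m_0,\dots,m_{N-1}$, put $w_{k+1}=w_k-\alpha m_k$, $g_k=\nabla F(w_k)$ and $v=\bar D^sm$. Then, for every real $n\ge1$,
\begin{equation}\label{eq:descent}
\sum_{k=0}^{N-1}\ip{g_k}{v_k}\le\frac{L\alpha}{2}\|v\|^2+\pi\sqrt{\frac n8}\,\|g_0\|\,\|v\|+\frac{\pi\|g_0\|^2}{4c\alpha n^s}.
\end{equation}
\end{lemma}

For the method \eqref{eq:method}, Lemma~\ref{lem:sector} places $v$ within angle $\pi s$ of the sequence of observed gradients. Up to noise, that sequence is within angle $\theta$ of the true gradients. So if $\theta+\pi s<\pi/2$, the left side of \eqref{eq:descent} controls the true gradients. We therefore fix $0<s<1/2-\theta/\pi$ and set
\begin{equation}\label{eq:params}
\begin{gathered}
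\gamma=\cos(\theta+\pi s),\qquad \alpha=\frac{\gamma^2}{2Lb},\qquad n=\Big(\frac{\kappa b}{\gamma a}\Big)^{1/(1+s)},\\
N=\Big\lceil\frac{360\,n}{\gamma^2}\Big\rceil,\qquad B_0=\max\Big\{1,\Big\lceil\frac{50M_V}{\gamma^2a^2}\Big\rceil\Big\}.
\end{gathered}
\end{equation}

\begin{theorem}[Strongly Convex Objective, Fixed Batch Size]\label{thm:fixed}
Let Assumptions~\ref{a1}--\ref{a3} hold and let the oracle have angle $\theta$. After $r$ epochs with the parameters \eqref{eq:params} and batch size $B\ge B_0$, the output $\hat w$ satisfies
\[
\E[F(\hat w)-F_*]\le4^{-r}\kappa\Delta+\frac{34M}{c\gamma^2a^2B}.
\]
\end{theorem}

Increasing the batch size removes the error floor. The schedule below does not use $M$ or $\Delta$.

\begin{theorem}[Strongly Convex Objective, Growing Batch Sizes]\label{thm:main}
In the setting of Theorem~\ref{thm:fixed}, take a budget $k\ge2NB_0$ and let $K=\lfloor k/(2NB_0)\rfloor$. Run $K$ epochs with batch size $B_0$. Then run one epoch with each batch size $2^jB_0$, $1\le j\le J$, where $J\ge0$ is the largest integer with $2^{J+1}-2\le K$. This takes at most $k$ calls, and
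\begin{equation}\label{eq:main}
\E[F(\hat w)-F_*]\le4^{-K}\kappa\Delta+\frac{400\,NM}{c\gamma^2a^2k}.
\end{equation}
In particular, for $s=(1/2-\theta/\pi)(1-1/\ell)$, expected error $\epsilon\le\Delta/2$ is reached within
\begin{equation}\label{eq:complexity}
O\Big(\kappa^{p}\ell^5\Big[\log\frac{\kappa\Delta}{\epsilon}+\frac{M}{a^2c\epsilon}\Big]\Big)\ \text{ calls},\qquad p=\frac{2\pi}{3\pi-2\theta}<1 .
\end{equation}
The implied constant depends only on $\theta$, $b/a$ and $M_V/a^2$.
\end{theorem}

For example, suppose each coordinate of the mean gradient is shrunk by its own unknown, changing factor in $[q_{\min},1]$. Taking $\nu=(1+q_{\min})/2$ gives $\sin\theta=(1-q_{\min})/(1+q_{\min})$. For $q_{\min}=1/3$ the exponent is $p=3/4$.

As $\theta\to0$, the exponent $p$ tends to $2/3$. A recursive method does better when the error is small and purely relative.

\begin{theorem}[Strongly Convex Objective, Small Relative Error]\label{thm:small}
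Let Assumptions~\ref{a1} and~\ref{a3} hold. Suppose every reply satisfies $\|\tilde g-\nabla F(w)\|\le\delta\|\nabla F(w)\|$, where $0<\delta\le1/(300\ell)$. Then a deterministic algorithm reaches error $\epsilon\le\Delta/2$ within
\[
O\Big(\kappa^{\frac12+\frac{4}{\ln(1/\delta)}}\log\frac\Delta\epsilon\Big)
\]
calls, with an absolute implied constant.
\end{theorem}

For fixed $t>0$ and large $\kappa$, an error $\delta\le\kappa^{-t}$ thus costs only a factor $O(e^{4/t})$ over the optimal exact-gradient order $\sqrt\kappa\log(\Delta/\epsilon)$. The exponent remains $1/2+o(1)$ up to the scale $1/\log\kappa$ identified in~\cite{vg}.

\begin{theorem}[Lower Bound for Randomized Algorithms]\label{thm:lower}
Fix $0<\theta<\pi/2$ and $0<s<\theta/\pi$. There is $C=C(\theta,s)$ such that the following holds for all $L,c$ with $\kappa\ge C$, all $M\ge0$ and $\epsilon>0$, and all sufficiently large dimensions. For every randomized algorithm that makes at most
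\[
\frac1C\Big(\kappa^{\frac1{2-2s}}+\kappa^{\frac{s}{1-s}}\frac{M}{c\epsilon}\Big)
\]
calls, there is an instance on which $\E[F(\hat w)-F_*]\ge\epsilon$. The instance satisfies $F(0)-F_*\le48\epsilon$, condition \eqref{eq:angle} with $\nu=1$, and Assumptions~\ref{a1}--\ref{a3} with $a=1-\sin\theta$, $b=1+\sin\theta$, $M_V=0$.
\end{theorem}

As $s\to\theta/\pi$, the first exponent tends to $\pi/(2\pi-2\theta)$, which is the exponent proved in~\cite{vg} for linear-span methods. The second tends to $\theta/(\pi-\theta)>0$. Hence the $\kappa$-free variance term available for unbiased gradients cannot be attained at any fixed positive angle.

\begin{remark}[Scope]
The upper and lower exponents do not match for fixed $\theta>0$, and we do not determine the optimal ones. Our saving in the exponent is $1-p=(\pi-2\theta)/(3\pi-2\theta)$. By Theorem~\ref{thm:lower}, this is at least half of the largest possible saving in the optimization term, and at least a quarter of it in the variance term. We count only oracle calls: \eqref{eq:method} stores one epoch of gradient estimates, and updates are computed exactly, as in~\cite{yun}. The constants are large and have not been optimized.
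\end{remark}

\paragraph{Comparison with earlier bounds.}
For the best choice of its stepsize constant, the variance term in Theorem~2 of~\cite{yun} is asymptotically $2\kappa M/(ca^2k)$. In \eqref{eq:main}, the factor $\kappa$ becomes $O(\kappa^p\ell^5)$. Without additive noise, the factor multiplying $\log(1/\epsilon)$ compares as follows when $\kappa\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Relative error $\delta$ & Bound \eqref{eq:sota} & This paper & Lower bound~\cite{vg}\\
\hline
$\kappa^{-t}$, $0<t<1/4$ & $\kappa^{1-2t}$ & $\kappa^{1/2}$ & $\kappa^{1/2}$\\
$1/(300\ell)$ & $\kappa/\ell^2$ & $\kappa^{1/2+o(1)}$ & $\kappa^{1/2}$\\
$\sin\theta$, fixed & $\kappa$ & $\kappa^{2\pi/(3\pi-2\theta)}\ell^5$ & $\kappa^{\pi/(2\pi-2\theta)}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
The moment conditions under which low-precision SGD converges already permit a polynomial speedup in the condition number. Power-law momentum achieves it by using the part of the right angle that the bias leaves free. Polynomially small relative errors permit full acceleration, while a fixed bias makes noise polynomially more expensive in the worst case. The exact exponents at a fixed angle remain open.

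\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\noindent Symbols introduced in a proof are local to that proof.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sector}}]
Let $\hat m(\omega)=\sum_km_ke^{ik\omega}$. The operators $D^s$ and $\bar D^s$ multiply $\hat m$ by $(1-e^{i\omega})^s$ and by its conjugate. These functions are square integrable, so Parseval's identity gives the equality of norms and
\[
\ip{D^sm}{\bar D^sm}=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big[(1-e^{i\omega})^{2s}\big]\,\|\hat m(\omega)\|^2\,d\omega .
\]
Since $|\arg(1-e^{i\omega})|\le\pi/2$, the real part is at least $\cos(\pi s)|1-e^{i\omega}|^{2s}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:descent}}]
\emph{Step 1: convexity.}
The function $f(w)=F(w)-\ip{g_0}{w}-\frac c2\|w-w_0\|^2$ is convex and $(L-c)$-smooth. Set $w_i=w_0$ for $i<0$ and $y_i=\nabla f(w_i)$, so that $y_i=0$ for $i\le0$. The Bregman divergences $H_{k,i}=f(w_k)-f(w_i)-\ip{y_i}{w_k-w_i}\ge0$ satisfy
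\begin{equation}\label{eq:three}
\ip{y_k-y_i}{w_k-w_{k-1}}=H_{k-1,k}+H_{k,i}-H_{k-1,i}.
\end{equation}
The numbers $p_j=-d_j^{(s)}$, $j\ge1$, are positive, decreasing and sum to one. Multiply \eqref{eq:three} by $p_{k-i}$ and sum over $1\le k\le N$ and $i<k$. All sums converge absolutely. For fixed $i<N$ let $i_+=\max\{i,0\}$. Since $H_{i_+,i}=0$,
\[
\sum_{k=i_++1}^Np_{k-i}(H_{k,i}-H_{k-1,i})=p_{N-i}H_{N,i}+\sum_{k=i_++1}^{N-1}(p_{k-i}-p_{k+1-i})H_{k,i}\ge0 .
\]
Also $\sum_{i<k}p_{k-i}(y_k-y_i)=(D^sy)_k$. Therefore
\[
\sum_{i=0}^{N-1}H_{i,i+1}\le\sum_{k=1}^N\ip{(D^sy)_k}{-\alpha m_{k-1}}=-\alpha\sum_{i=0}^{N-1}\ip{y_{i+1}}{v_i}.
\]
Smoothness and convexity give $\|y_i-y_{i+1}\|^2\le2(L-c)H_{i,i+1}$. Hence $\ip{y_i-y_{i+1}}{v_i}\le H_{i,i+1}/\alpha+\frac12(L-c)\alpha\|v_i\|^2$, and
\begin{equation}\label{eq:y}
\sum_{i=0}^{N-1}\ip{y_i}{v_i}\le\frac{(L-c)\alpha}2\|v\|^2 .
\end{equation}

\emph{Step 2: strong convexity.}
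Let $\sigma_k=\sum_{j=0}^kd_j^{(s)}=d_k^{(s-1)}$, and define
\[
Y=\sum_{k\ge0}\sigma_km_k,\qquad Q=\sum_{j,k}\sigma_{|k-j|}\ip{m_j}{m_k}.
\]
From $\sum_{i\ge j}v_i=\sum_{k\ge j}\sigma_{k-j}m_k$ we get $\sum_{i\ge0}v_i=Y$ and
\[
\sum_{j<i}\ip{m_j}{v_i}=\tfrac12Q+\tfrac12\|m\|^2-\ip mv\ge\tfrac12Q-\tfrac12\|v\|^2 .
\]
Since $g_i=y_i+g_0-c\alpha\sum_{j<i}m_j$, inequality \eqref{eq:y} yields
\begin{equation}\label{eq:gq}
\sum_{i=0}^{N-1}\ip{g_i}{v_i}\le\frac{L\alpha}2\|v\|^2+\|g_0\|\,\|Y\|-\frac{c\alpha}2Q .
\end{equation}

\emph{Step 3: bounding $Y$.}
We have $\sigma_k=\prod_{j=1}^k(1-s/j)=\E X^k$ for $X\sim\mathrm{Beta}(1-s,s)$. So $\sigma_{|k|}$ are the Fourier coefficients of the following mixture of Poisson kernels:
\[
R(\omega)=\E\frac{1-X^2}{|1-Xe^{i\omega}|^2}=2\operatorname{Re}\big[(1-e^{i\omega})^{s-1}\big]-1\ge0\qquad(0<|\omega|\le\pi).
\]
Let $r=|1-e^{i\omega}|$, so that $2|\omega|/\pi\le r\le\min\{|\omega|,2\}$. For $0<\omega\le\pi$,
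\[
R(\omega)=2r^{s-1}\sin\Big(\frac\omega2+\frac{s(\pi-\omega)}2\Big)-1\le r^s-1+s(\pi-\omega)r^{s-1}\le\pi sr^{s-1}.
\]
The last step uses $r^s-1\le sr^s\ln r\le s\omega r^{s-1}$. The bound extends to $\omega<0$ because $R$ is even. With integrals taken against $d\omega/2\pi$ on $[-\pi,\pi]$,
\[
Y=\int R\,\hat m,\qquad Q=\int R\,\|\hat m\|^2,\qquad\|v\|^2=\int r^{2s}\|\hat m\|^2 .
\]
For $\Omega=\{|\omega|\le\pi/(2n)\}$, the substitution $t=2|\omega|/\pi$ gives
\[
\int_\Omega R\le\frac{\pi s}2\int_0^{1/n}t^{s-1}dt=\frac{\pi}{2n^s},\qquad
\int_{\Omega^c}R^2r^{-2s}\le\frac{\pi^2s^2}2\int_{1/n}^\infty\frac{dt}{t^2}\le\frac{\pi^2n}8 .
\]
By Cauchy--Schwarz on each part, $\|Y\|\le\sqrt{\pi Q/(2n^s)}+\pi\sqrt{n/8}\,\|v\|$. Insert this in \eqref{eq:gq} and maximize over $Q\ge0$ to obtain \eqref{eq:descent}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
Consider one epoch. Let $\bar u_k$ be the average of the conditional means of the $B$ replies at $w_k$. The lists $g,u,\bar u,m$ are indexed by $0\le k<N$. Put $G=\|g\|$, $Z=\|u-\bar u\|$ and $v=\bar D^sm$. The conditions on $\bar g$ in Assumption~\ref{a2} and in \eqref{eq:angle} are convex, so they hold for $\bar u_k$. Thus
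\begin{equation}\label{eq:ubar}
aG\le\|\bar u\|\le bG,\qquad\|\bar u-\nu g\|\le\nu G\sin\theta .
\end{equation}
We claim that, on every sample path,
\begin{equation}\label{eq:path}
G^2\le\frac{45n}{\gamma^2}\|g_0\|^2+\frac{25Z^2}{\gamma^2a^2}.
\end{equation}
If $Z\ge\gamma\|u\|/4$, then $aG\le\|u\|+Z\le5Z/\gamma$, and \eqref{eq:path} holds.

Suppose instead that $Z<\gamma\|u\|/4$. Then $\frac34\|u\|\le\|\bar u\|\le\frac54\|u\|$, and $u,\bar u,g$ are nonzero. By \eqref{eq:method}, $D^sm$ agrees with $u$ at all indices $k<N$, while $v_k=0$ for $k\ge N$. Lemma~\ref{lem:sector} therefore gives
\[
\|u\|\le\|v\|,\qquad\ip uv\ge\cos(\pi s)\|v\|^2 .
\]
It follows that $\angle(u,v)\le\pi s$ and $\|v\|\le\|u\|/\cos(\pi s)\le\|u\|/\gamma$. With \eqref{eq:ubar},
\begin{equation}\label{eq:v}
\frac45aG\le\|v\|\le\frac{4bG}{3\gamma}.
\end{equation}
Moreover $\angle(g,\bar u)\le\theta$ and $\angle(\bar u,u)\le\arcsin(\gamma/4)$. The triangle inequality for angles in $\ell^2$ gives
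\[
\frac{\ip gv}{G\|v\|}\ge\cos\Big(\theta+\pi s+\arcsin\frac\gamma4\Big)\ge\frac{\sqrt{15}}4\gamma-\frac\gamma4\ge\frac{2\gamma}3 .
\]
By \eqref{eq:params} and \eqref{eq:v}, the first term on the right of \eqref{eq:descent} is at most $\gamma G\|v\|/3$. So one of the other two terms is at least $\gamma G\|v\|/6$. If it is the middle term, then $G^2\le\frac{9\pi^2}{2}n\|g_0\|^2/\gamma^2$. If it is the last term, then \eqref{eq:v} gives
\[
G^2\le\frac{15\pi}4\,\frac{\kappa b}{\gamma^3an^s}\|g_0\|^2=\frac{15\pi}4\,\frac n{\gamma^2}\|g_0\|^2 .
\]
Both constants are below $45$, which proves \eqref{eq:path}.

All second moments are finite, by induction from Assumptions~\ref{a1} and~\ref{a2}. Each $u_k-\bar u_k$ is an average of $B$ martingale differences, so $\E Z^2\le(NM+M_V\E G^2)/B$. Take expectations in \eqref{eq:path}. Since $B\ge B_0$, the term containing $M_V$ is at most $\frac12\E G^2$. The point $w^+$ returned by the epoch therefore satisfies
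\begin{equation}\label{eq:epoch}
\E\|\nabla F(w^+)\|^2=\frac{\E G^2}N\le\frac14\E\|\nabla F(w_0)\|^2+\frac{50M}{\gamma^2a^2B}.
\end{equation}
Iterate \eqref{eq:epoch} and use $2c(F-F_*)\le\|\nabla F\|^2\le2L(F-F_*)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The number of calls is $NB_0(K+2^{J+1}-2)\le k$. Let $S=50M/(\gamma^2a^2B_0)$. By \eqref{eq:epoch} and induction on $j\ge0$, the expected squared gradient after $K+j$ epochs is at most $4^{-K}\,2L\Delta+2^{1-j}S$. Maximality of $J$ gives $2^{J+2}>K+2>k/(2NB_0)$, so $2^{1-J}S\le800NM/(\gamma^2a^2k)$. Dividing by $2c$ proves \eqref{eq:main}.

Now let $s_*=1/2-\theta/\pi$ and $s=s_*(1-1/\ell)$. Then $p=1/(1+s_*)$ and $\gamma=\sin(\pi s_*/\ell)\ge2s_*/\ell$. Also $1/(1+s)\le p+1/(2\ell)$, so $\kappa^{1/(1+s)}\le\sqrt2\,\kappa^p$. Hence $N=O(\kappa^p\ell^3)$, while $B_0$ and $\gamma^{-2}$ are $O(\ell^2)$. Making each term of \eqref{eq:main} at most $\epsilon/2$ gives \eqref{eq:complexity}.
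\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:small}}]
A \emph{subproblem of modulus} $\lambda\ge c$ is a function $\Phi$ equal to $F+\frac{\lambda-c}2\|\cdot\|^2$ plus a known affine function. It is $\lambda$-strongly convex and $(L+\lambda)$-smooth. Let $x_\Phi$ be its minimizer and $\Phi_*$ its minimum, and put
\[
\eta_\Phi=\delta\|\nabla F(x_\Phi)\|,\qquad\rho_\Phi(x)=\sqrt{2\lambda(\Phi(x)-\Phi_*)}\ge\lambda\|x-x_\Phi\| .
\]
If $\Psi$ is a subproblem of modulus $\lambda'\ge\lambda$, then $\nabla\Psi(x)=\nabla\Phi(x)-\nabla\Phi(x_\Psi)+(\lambda'-\lambda)(x-x_\Psi)$. Monotonicity of $\nabla\Phi$ gives
\begin{equation}\label{eq:mono}
\|\nabla\Phi(x)-\nabla\Phi(x_\Psi)\|\le\|\nabla\Psi(x)\| .
\end{equation}
Applying this to the pair $F,\Phi$ shows that one call yields $\nabla\Phi(x)+e$ with
\begin{equation}\label{eq:err}
\|e\|\le\delta\|\nabla F(x)\|\le\eta_\Phi+\delta\|\nabla\Phi(x)\| .
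\end{equation}
Let $I(\lambda)=\max\{0,\lceil\log_2(L/\lambda)\rceil\}$, so that $I(\lambda)+1\le\ell$. We construct two mutually recursive routines. Given $\Phi$ and any starting point $y$, they return a point $x$ satisfying, respectively,
\begin{align}
\Phi(x)-\Phi_*&\le4^{-8}(\Phi(y)-\Phi_*)+8\eta_\Phi^2/\lambda,\tag{A}\\
\|\nabla\Phi(x)\|&\le\tfrac1{32}\lambda\|y-x_\Phi\|+9(I(\lambda)+1)\eta_\Phi.\tag{B}
\end{align}
Note that (A) implies $\rho_\Phi(x)\le2^{-8}\rho_\Phi(y)+4\eta_\Phi$. Below, $\eta=\eta_\Phi$.

\emph{Step 1: routine A for $\lambda\ge L$.}
Here $\Phi$ is $2\lambda$-smooth. An inexact gradient step of size $1/(2\lambda)$ lowers $\Phi$ by at least
\[
\frac{\|\nabla\Phi\|^2-\|e\|^2}{4\lambda}\ge\frac{\|\nabla\Phi\|^2}{8\lambda}-\frac{\eta^2}{2\lambda}\ge\frac{\Phi-\Phi_*}4-\frac{\eta^2}{2\lambda}.
\]
Since $(3/4)^{40}<4^{-8}$, forty steps give (A).

\emph{Step 2: routine B from routine A.}
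Write $I=I(\lambda)$, $\lambda_i=2^i\lambda$ and $R=\|y-x_\Phi\|$. Let $\Phi_i=\Phi+\frac{\lambda_i-\lambda}2\|\cdot-y\|^2$ and $x_{I+1}=y$. For $i=I,\dots,0$, obtain $x_i$ by applying A to $\Phi_i$ from $x_{i+1}$.

We have $\Phi_i\le\Phi_{i+1}$ and $0\le\min\Phi_i-\Phi_*\le\lambda_iR^2/2$. Also $\|x_{\Phi_i}-y\|\le R$, so \eqref{eq:err} gives $\eta_{\Phi_i}\le\eta+\delta\lambda_iR$. Thus $E_i=\Phi_i(x_i)-\Phi_*$ satisfies
\[
E_i\le\tfrac14E_{i+1}+\lambda_iR^2+16\eta^2/\lambda,\qquad E_{I+1}\le\lambda_{I+1}R^2 .
\]
Hence $E_0\le2\lambda R^2+22\eta^2/\lambda$ and $\rho_\Phi(x_0)\le2\lambda R+7\eta$.

Next set $\Psi_0=\Phi$ and $z_{-1}=x_0$. For $i=0,\dots,I$, obtain $z_i$ by applying A to $\Psi_i$ from $z_{i-1}$, and put $\Psi_{i+1}=\Psi_i+\frac{\lambda_i}2\|\cdot-z_i\|^2$. The modulus of $\Psi_i$ is $\lambda_i$. The routine returns $z_I$.

Let $r_i=\rho_{\Psi_i}(z_i)$ and $\Sigma=\sum_{i=0}^Ir_i$. By \eqref{eq:mono} and the $2\lambda_I$-smoothness of $\Psi_I$,
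\begin{align*}
\|\nabla\Phi(x_{\Psi_i})-\nabla\Phi(x_{\Psi_{i+1}})\|&\le\|\nabla\Psi_{i+1}(x_{\Psi_i})\|=\lambda_i\|x_{\Psi_i}-z_i\|\le r_i,\\
\|\nabla\Phi(z_I)-\nabla\Phi(x_{\Psi_I})\|&\le\|\nabla\Psi_I(z_I)\|\le\sqrt2\,r_I .
\end{align*}
As $\nabla\Phi(x_{\Psi_0})=0$, we get $\|\nabla\Phi(z_I)\|\le\sqrt2\,\Sigma$ and $\eta_{\Psi_i}\le\eta+\delta\Sigma$. Furthermore $\rho_{\Psi_{i+1}}(z_i)\le\sqrt2\,r_i$, because $\Psi_{i+1}\ge\Psi_i$ with equality at $z_i$. Summing the guarantees of A gives
\[
\Sigma\le2^{-8}(2\lambda R+7\eta)+4(I+1)\eta+\big(2^{-8}\sqrt2+4\ell\delta\big)\Sigma .
\]
The last coefficient is below $1/4$. So $\sqrt2\,\Sigma\le2^{-7}(2\lambda R+7\eta)+8(I+1)\eta$, which implies (B).

\emph{Step 3: routine A for $\lambda<L$, from routine B.}
Put
\[
q=\max\Big\{8\delta^2,\ \tfrac1{256}\sqrt{\lambda/L}\Big\}\le\tfrac1{256},\qquad\beta=9\big(I(\lambda/q^2)+1\big).
\]
Then $\beta\delta\le1/32$. Also $q\beta^2\le1/3$: either $q=8\delta^2$, or $\lambda/q^2\ge L$ and $\beta=9$. For the analysis, rescale and translate so that $\lambda=1$, $x_\Phi=0$ and $\Phi_*=0$.

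Start from $w=z=y$ and repeat the following step. Let $x=(w+qz)/(1+q)$. Obtain $w^+$ by applying B from $x$ to $\Psi=\Phi+\frac12(q^{-2}-1)\|\cdot-x\|^2$, which has modulus $q^{-2}$. With one more call, obtain $g+e$, where $g=\nabla\Phi(w^+)$. Set
\[
z'=(1-q)z+qw^+,\qquad z^+=z'-q(g+e).
\]
The residual $r=\nabla\Psi(w^+)$ satisfies $(1-q^2)(x-w^+)=q^2(g-r)$. Therefore $q^{-2}\|x-x_\Psi\|\le2\|g-r\|+\|r\|$. By \eqref{eq:mono} and \eqref{eq:err}, $\eta_\Psi\le\eta+\delta(\|g\|+\|r\|)$. So (B) gives $\|r\|\le\frac1{32}(3\|g\|+4\|r\|)+\beta\eta$, and hence
\begin{equation}\label{eq:res}
\|r\|\le\tfrac18\|g\|+\tfrac87\beta\eta,\qquad\ip gr\le\tfrac14\|g\|^2+3\beta^2\eta^2 .
\end{equation}
The definitions give $qz'=(1-q)(w^+-w)+qw^++q^2(g-r)$. By strong convexity of $\Phi$ and convexity of $\|\cdot\|^2$,
\begin{align*}
\Phi(w^+)&\le(1-q)\Phi(w)-\tfrac q2\|w^+\|^2+\ip{g}{(1-q)(w^+-w)+qw^+},\\
\tfrac12\|z^+\|^2&\le\tfrac{1-q}2\|z\|^2+\tfrac q2\|w^+\|^2-q\ip g{z'}+\tfrac{q^2}2\|g\|^2-q\ip e{z^+}.
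\end{align*}
Adding these, the potential $V=\Phi(w)+\frac12\|z\|^2$ obeys
\[
V^+\le(1-q)V-\tfrac{q^2}2\|g\|^2+q^2\ip gr-q\ip e{z^+}.
\]
By \eqref{eq:err}, $-\ip e{z^+}\le\|e\|^2+\frac14\|z^+\|^2\le2\eta^2+2\delta^2\|g\|^2+\frac12V^+$. Using \eqref{eq:res}, $8\delta^2\le q$ and $q\beta^2\le1/3$, we obtain
\[
(1-q/2)V^+\le(1-q)V+3q\eta^2 .
\]
Initially $V\le2\Phi(y)$, so after $t$ steps $V\le2e^{-qt/2}\Phi(y)+6\eta^2$. Since $2e^{-12}<4^{-8}$, the point $w$ satisfies (A) after $\lceil24/q\rceil\le25/q$ steps.

\emph{Step 4: cost.}
Let $h(\lambda)=\max\{1,\sqrt{L/\lambda}\}$ and $\Lambda=(8\delta^2)^{-2}\ge\delta^{-3}$. We show by induction on $j$ that, for $\lambda\ge L\Lambda^{-j}$, routine A is well defined and uses at most $C_jh(\lambda)$ calls, where $C_j=40\cdot10^{5j}$. Step~1 is the case $j=0$.

Given the claim for $j$, routine B uses at most $2C_j\sum_{i=0}^{I}h(2^i\lambda)\le10C_jh(\lambda)$ calls on the same range. If $L\Lambda^{-j-1}\le\lambda<L$, then $\lambda/q^2\ge\min\{L,\Lambda\lambda\}$ lies in that range. Step~3 then uses at most
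\[
\frac{25}q\cdot11C_j\,h(\lambda/q^2)\le25\cdot11\cdot256\,C_jh(\lambda)\le C_{j+1}h(\lambda)
\]
calls, which completes the induction.

Take $j=\lceil\ln\kappa/\ln\Lambda\rceil$. Since $\ln10^5<12$, one application of A to $F$ costs $O(\kappa^{1/2+4/\ln(1/\delta)})$ calls. As $\eta_F=0$, each application divides the gap by at least $4^8$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
The numbers $h_j=d_j^{(-s)}$ are positive and decreasing, and $S=\sum_jh_j^2\in[1,\infty)$. Since $\pi s<\theta$, we can fix $\zeta\in(0,1/16]$ with
\begin{equation}\label{eq:zeta}
\sin(\pi s)+\zeta\le\big(\sqrt{1-8\zeta}-\zeta\big)\sin\theta .
\end{equation}
Rescaling the argument and the value of $F$ preserves $\kappa$, $M/(c\epsilon)$ and $\Delta/\epsilon$, and lets us choose $c$ and $\epsilon$ freely. We take
\[
c=\frac1{\kappa-1},\quad L=1+c,\quad T=\Big\lfloor\Big(\frac{\zeta}{2Sc}\Big)^{\frac1{2-2s}}\Big\rfloor,\quad\rho=\frac{T^s}{\sqrt{2T}},\quad\epsilon=\frac{\rho^2}{8c}.
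\]
For large $\kappa$ we have $T\ge1$, $\rho\le1$ and $cST\le\zeta\rho^2$.

\emph{Step 1: the objective.}
Let $A\in\R^{2T\times T}$ have entries $A_{ij}=h_{i-j}$ for $i\ge j$ and $0$ otherwise. Denote its columns by $A_j$. Because
\[
\sum_{j=0}^{T-1}h_j=\prod_{j=1}^{T-1}(1+s/j)\in[T^s,(eT)^s],
\]
its column sums are at least $T^s$ and its row sums are at most $(eT)^s$. So $\rho\le\|Ap\|\le\sqrt S$ for every probability vector $p\in\R^T$. Maximizing over such vectors, define
\[
f(x)=\max_p\Big\{\ip{Ap}x-2S\sum_jjp_j-\tfrac12\|Ap\|^2\Big\}.
\]
This is the conjugate of a $1$-strongly convex function of $Ap$. Hence $f$ is convex and $1$-smooth, and $\nabla f(x)=Ap$ at the maximizer. Also $f(0)\le0$.

Let $P_J$ be the projection onto the first $J$ coordinates. Suppose $x=P_Jx$ with $0\le J<T$, and let $g=\nabla f(x)=Ap$. We claim that
\begin{equation}\label{eq:chain}
\|g-P_{J+1}g\|\le\sin(\pi s)\|g\|,\qquad\ip gx\ge f(x)\ge-3ST .
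\end{equation}
For $j>J$, the derivative of the maximand in $p_j$ is $-2Sj-\ip{A_j}g\in[-2Sj-S,-2Sj]$. It is strictly larger at $j=J+1$ than at any later index, so $p_j=0$ for $j>J+1$. Thus $\bar D^{-s}p$ vanishes beyond index $J+1$. The sequence $D^{-s}p$ vanishes before index $1$ and equals $g$ on $1,\dots,2T$. Lemma~\ref{lem:sector} now gives $\|P_{J+1}g\|\ge\cos(\pi s)\|D^{-s}p\|\ge\cos(\pi s)\|g\|$, which is the first claim. The second follows from convexity, from $f(0)\le0$, and from testing the maximum with the point mass at $T$.

For $U\in\R^{d\times2T}$ with orthonormal columns $U_j$, set $F(w)=f(U^\top w)+\frac c2\|w\|^2$. It satisfies Assumptions~\ref{a1} and~\ref{a3}. Evaluating it at $w=-\rho U\mathbf 1/(c\sqrt{2T})$ shows that $F_*\le-\rho^2/(2c)$. For uniform $p$, the row sums give $\|Ap\|^2\le4e\rho^2$, so $F_*\ge-3ST-2e\rho^2/c\ge-6\rho^2/c$. Hence $F(0)-F_*\le48\epsilon$.

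\emph{Step 2: the oracle.}
Put $R=2\sqrt S/(c\sin\theta)$, $\tau=\zeta\rho/\sqrt{2T}$ and $q=S/(S+M)$. Let $J=J(w)$ be the largest $j$ with $|\ip{U_j}w|>\tau$, or $0$ if there is none. The oracle answers as follows.
\begin{itemize}
\item If $\|w\|\ge R$, it returns $cw$. The error is at most $\sqrt S$, while $\|\nabla F(w)\|\ge cR-\sqrt S\ge\sqrt S/\sin\theta$.
\item If $\|w\|<R$ and $J\ge T$, it returns $\nabla F(w)$.
\item Otherwise let $x=P_JU^\top w$ and $g=\nabla f(x)$. It draws a fresh coin $\chi\sim\mathrm{Bernoulli}(q)$ and returns $cw+UP_Jg+(\chi/q)\,g_{J+1}U_{J+1}$.
\end{itemize}
In the last case the variance is at most $S(1-q)/q=M$. Since $\|x-U^\top w\|\le\zeta\rho\le\zeta\|g\|$, the bias is at most $(\sin(\pi s)+\zeta)\|g\|$ by \eqref{eq:chain}. Also
\[
\|Ug+cw\|^2\ge\|g\|^2+2c\ip g{U^\top w}\ge\|g\|^2-8cST\ge(1-8\zeta)\|g\|^2,
\]
so $\|\nabla F(w)\|\ge(\sqrt{1-8\zeta}-\zeta)\|g\|$. By \eqref{eq:zeta}, condition \eqref{eq:angle} holds with $\nu=1$ in all three cases, and Assumption~\ref{a2} follows.

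If $J(w)<T$, then \eqref{eq:chain} and the $\sqrt S$-Lipschitz continuity of $f$ give $F(w)\ge-4ST$. If $\|w\|\ge R$, then $F(w)\ge f(0)-\sqrt S\|w\|+\frac c2\|w\|^2\ge-3ST$. In either case,
\begin{equation}\label{eq:gap}
F(w)-F_*\ge\frac{\rho^2}{2c}-4ST\ge\frac{\rho^2}{4c}=2\epsilon .
\end{equation}

\emph{Step 3: progress of an algorithm.}
Draw $U$ uniformly and consider an algorithm with $k\le T/(4q)$ calls. Attach an independent coin to every call, and let $j_t$ count the successes among the first $t$ coins. By Markov's inequality, $j_k<T$ with probability at least $3/4$. Condition on such coins and on the algorithm's random seed.

Consider a modified run in which call $t$ computes $J$ using only the indices $j\le j_{t-1}$. Let its queries be $w_1,\dots,w_k$ and its output be $w_{k+1}$. By induction, $w_t$ is a function of $U_1,\dots,U_{j_{t-1}}$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality and a union bound, the probability that some $w_t$ of norm less than $R$ has $|\ip{U_j}{w_t}|>\tau$ for some $j>j_{t-1}$ is at most
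\[
\frac{2T(k+1)R^2}{\tau^2(d-2T)},
\]
which is below $1/4$ for large $d$. Outside this event the modified run coincides with the true run, and its output has norm at least $R$ or has $J<T$.

Thus \eqref{eq:gap} holds at the output with probability more than $1/2$. Averaging over $U$ yields a fixed $U$ with $\E[F(\hat w)-F_*]\ge\epsilon$. Finally,
\[
\frac T{4q}=\frac T4+\frac{T^{2s}}{64S}\cdot\frac M{c\epsilon},
\]
and $T$ is at least a positive constant, depending only on $\theta$ and $s$, times $\kappa^{1/(2-2s)}$.
\end{proof}

\end{document}
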